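\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\KL{\mathrm{KL}}
\def\erf{\mathrm{erf}}
\def\erfi{\mathrm{erfi}}
\def\bbR{\mathbb{R}}
\def\dx{\,\mathrm{d}x}
\def\ds{\,\mathrm{d}s}
\def\dnu{\,\mathrm{d}\nu}
\def\eps{\varepsilon}

\title{Arbitrarily tight bounds on the Kullback-Leibler divergence of univariate mixtures at near-optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing mixture models often requires certified values of their entropy and of their Kullback-Leibler (KL) divergence.
For univariate mixtures with $k$ and $k'$ components, Nielsen and Sun built closed-form lower and upper bounds that are $\log k+\log k'$ apart.
We build closed-form bounds of any prescribed accuracy $\eps$, at a cost that is polylogarithmic in $1/\eps$ and independent of the weights, locations and scales.
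Up to polylogarithmic factors, a linear number of real operations gives a gap $\eps$ for the entropy and $\eps(1+\KL)$ for the divergence, $kk'$ operations give a gap $\eps$ for the divergence, and a cubic number gives a factor $1+\eps$, however small the divergence is.
We also prove that any bounded gap requires $kk'/2-k-k'$ operations for Gaussian mixtures, so that the additive problem is settled up to logarithmic factors.
The algorithms apply to Gaussian, exponential, Rayleigh and fixed-shape Gamma mixtures.
\end{abstract}

\section{Introduction}

Histograms of intensities, echo amplitudes or waiting times are routinely summarized by finite mixtures, and a kernel density estimator is a mixture with one component per observation.
To compare such models, one needs a statistical distance that can be evaluated quickly and with a {\em certificate}.
Consider two univariate mixtures $m=\sum_{i=1}^k w_ip_i$ and $m'=\sum_{j=1}^{k'}w_j'p_j'$ with positive weights. (Primes never denote derivatives below.)
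Their {\em Kullback-Leibler divergence} and the {\em entropy} of $m$ are
$$
\KL=\KL(m:m')=\int m\log\frac{m}{m'},\qquad H(m)=-\int m\log m .
$$
The sums under the logarithm prevent a direct integration, and Monte-Carlo sampling provides only confidence intervals.

A first group of deterministic methods gives bounds whose gap is dictated by the input.
It includes the variational bounds~\cite{HO,DTK} and the bounds based on distances or overlaps between components~\cite{KT,Mel,Lee}.
Nielsen and Sun~\cite{NS,NSj} replace each mixture under the logarithm by the upper envelope of its weighted components.
They get a gap of $\log k+\log k'$ for all parameter values, and a data-dependent refinement of it.
Their envelopes take $O(k\log k+k'\log k')$ time to build.
The resulting formula is a double sum over components and envelope arcs, with up to order $k(k+k')$ terms.
As they observe, such a gap says little when the divergence is small.

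A second group of methods has a tunable accuracy.
Moshksar and Khandani~\cite{MK} give arbitrarily tight entropy bounds for isotropic Gaussian mixtures.
Dahlke and Pacheco~\cite{DP} show that the Taylor series of~\cite{Huber} may diverge, and construct series that converge for every Gaussian mixture.
Recent schemes use polynomial fits~\cite{JS} or componentwise Gauss-Hermite quadrature~\cite{Shim}, the latter at a cost quadratic in $k$ and without certified error.
Relative errors have been obtained for another problem, the total variation between mixtures of a fixed number of discrete product distributions~\cite{FFYZ,Fu}.
For the KL divergence of general univariate Gaussian mixtures, we know of no earlier near-linear algorithm with prescribed accuracy, no multiplicative guarantee at a parameter-free cost, and no superlinear lower bound.

In this work, we obtain all three.
Since the bounds are closed-form formulas, we count {\em exact operations on real numbers}: arithmetic, comparisons, $\exp$, $\log$, $\erf$, and $\erfi(x)=\frac{2}{\sqrt\pi}\int_0^xe^{s^2}\ds$.
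Algorithms are deterministic, square roots are obtained from $\exp$ and $\log$, and there is no rounding operation.
For Gamma mixtures, incomplete Gamma integrals replace the error functions.
Throughout,
$$
n=k+k',\qquad 0<\eps\le\tfrac12,\qquad \lambda=\log(n/\eps).
$$

\begin{theorem}\label{thm:main}
Let $m$ and $m'$ be univariate Gaussian mixtures with arbitrary weights, means and variances.
One can compute bounds $L\le\KL(m:m')\le U$ such that
\begin{enumerate}
\item[(a)] $U-L\le\eps(1+\KL)$, in $O(n\lambda^4)$ operations;
\item[(b)] $U-L\le\eps$, in $O(kk'+n\lambda^4)$ operations;
\item[(c)] $U\le(1+\eps)L$, in $O(n^3\lambda^5)$ operations.
\end{enumerate}
Bounds on $H(m)$ with gap at most $\eps$ take $O(k\log^4(k/\eps))$ operations.
The implied constants are absolute.
The same holds for exponential mixtures, for Rayleigh mixtures, and for Gamma mixtures whose components all have one fixed shape.
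\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $k'\ge2$, and a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(K)/K\to0$ as $K\to\infty$.
Suppose that an algorithm returns a number within $\rho(\KL)$ of $\KL$ for all Gaussian mixtures with $k$ and $k'$ components.
Then it performs at least $kk'/2-n$ operations on some input.
\end{theorem}

Thus evaluating the bounds of~\cite{NS}, by any method, already takes order $kk'$ operations for large $k$ and $k'$.
Part (b) shrinks their gap to $\eps$ at this same optimal order of cost, as soon as $\min(k,k')\ge\lambda^4$.
Theorem~\ref{thm:lower} also shows that the term $\eps\KL$ in (a) cannot be replaced by a sublinear function of $\KL$.

Our algorithm borrows envelopes from~\cite{NS}, segment trees from computational geometry~\cite{CG}, and the accumulation of local Taylor expansions from fast Gauss transforms~\cite{GS,LGM}.
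Piecewise polynomial approximation of mixtures in $L^1$ is standard~\cite{CDSS}, but the logarithm requires a small {\em relative} error on the whole line.
The lower bound adapts the transcendence degree method~\cite[Chapter~5]{BCS}; see~\cite{GV,SXYY} for other lower bounds with transcendental gates.

Section~\ref{sec:alg} constructs a polynomial correction of the envelope and proves parts (a) and (c).
Section~\ref{sec:ent} treats the entropy and deduces part (b).
Section~\ref{sec:ex} works out two extreme pairs of mixtures, and Section~\ref{sec:concl} turns to other distances.
Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:int} lists the integrals that we use.

\section{A generic piecewise polynomial bounding algorithm\label{sec:alg}}

Let us take densities with respect to a carrier measure $\nu$ on an interval, and write
$$
m=\sum_{i=1}^ke^{q_i},\qquad m'=\sum_{j=1}^{k'}e^{q_j'},
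$$
where the exponents are {\em quadratics}, meaning real polynomials of degree at most two.
For Gaussians, $\nu$ is the Lebesgue measure; the other families are described in Section~\ref{sec:cases}.
We need one primitive.
If $g$ is a linear combination of the exponents and of $1$, and $P$ is a polynomial of degree $D\ge1$, then $\int_Je^gP\dnu$ over an interval $J$ costs $O(D)$ operations, provided that $e^g$ is integrable on $J$ (Appendix~\ref{app:int}).

We ignore the finitely many endpoints of a partition into intervals.
For a bounded interval $J$ with midpoint $x_J$ and length $|J|$, let
$$
D(J)=\{z\in\mathbb{C}: |z-x_J|\le|J|\}.
$$
Note that $J_1\subseteq J$ implies $D(J_1)\subseteq D(J)$.
We write $[f]_d$ for the Taylor polynomial of degree $d$ of $f$ at $x_J$, and $e_\ell(u)=\sum_{s=0}^\ell u^s/s!$.
On unbounded intervals, $[\cdot]_d$ is only applied to constants, and leaves them unchanged.
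Recall that shifting a polynomial of degree $d$ costs $O(d^2)$ operations, and so does a product, reciprocal, exponential or logarithm of power series up to order $d$.

\begin{lemma}\label{lem:disc}
Let $J$ be a bounded interval.
\begin{enumerate}
\item[(i)] If $f$ is holomorphic near $D(J)$ and $|f|\le B$ on $D(J)$, then $|f-[f]_d|\le2^{-d}B$ on $J$.
\item[(ii)] If $g$ is a quadratic and $|g|\le B$ on $J$, then $|g|\le11B$ and $|\mathrm{d}g/\mathrm{d}z|\le18B/|J|$ on $D(J)$.
\item[(iii)] If $u\in\mathbb{C}$, $|u|\le B$ and $\ell\ge8B$, then $|e^{-u}e_\ell(u)-1|\le e^{B-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Cauchy's estimate, the Taylor term of degree $s$ is at most $2^{-s}B$ in modulus on $J$.
(ii) Rescale $J$ to $[-1,1]$, so that $D(J)$ has radius $2$.
Interpolation at $-1,0,1$ bounds the coefficients of $1,z,z^2$ by $B,B,2B$.
(iii) For $s>\ell$ we have $B^s/s!\le(eB/s)^s\le e^{-s}$, and these terms sum to at most $e^{-\ell}$.
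\end{proof}

The next lemma replaces the inequality $0\le\log\sum_je^{q_j}-\max_jq_j\le\log k$.

\begin{lemma}\label{lem:env}
Let $q_1,\dots,q_k$ be arbitrary quadratics, $M=\sum_je^{q_j}$, $0<\delta\le1/100$ and $T=\log(4k/\delta)$.
In $O(kT^4)$ operations, one can partition $\bbR$ into $O(kT^2)$ intervals $J$, and compute for each of them a quadratic $q_J$ and a real polynomial $P_J$ of degree $O(T)$, such that
\begin{equation}\label{eq:env}
\boxed{e^{-\delta}M\le e^{q_J}P_J\le e^{\delta}M\quad\text{on }J.}
\end{equation}
Each $q_J$ differs from some $q_j$ by a constant.
If $J$ is bounded, then $|P_J-1|\le1/8$ on $D(J)$.
Otherwise $P_J=1$.
\end{lemma}

These properties pass to subintervals, so partitions can be refined and overlaid freely.
The difficulty is that order $k$ components may be significant on each of order $k$ intervals, so they have to be processed in groups.

\begin{proof}
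Merge the terms whose exponents differ by a constant.
Sort the remaining exponents by nonincreasing coefficient of $x^2$, that is, from wide to narrow for Gaussians.
Then $q_j-q_i$ is concave and nonconstant whenever $i<j$.

{\em Step 1: windows.}
By concavity, the set
$$
I_j=\{x: q_j(x)\ge q_i(x)-T\text{ for all }i<j\}
$$
is an interval, possibly empty. We call it the window of $j$. Note that $I_1=\bbR$.

To find the windows, compute the upper envelope $E_B=\max_{i\in B}q_i$ of every dyadic block $B$ of indices.
It has at most $2|B|-1$ arcs, and two envelopes merge in linear time~\cite{SA}, so this costs $O(kT)$ in total.
The set $\{1,\dots,j-1\}$ is a union of $O(T)$ blocks.
For each of them $q_j-E_B$ is concave.
A binary search on its slopes splits the line into two monotone parts, and a binary search in each part finds the set $\{q_j-E_B\ge-T\}$.
Hence all the windows cost $O(kT^2)$.

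{\em Step 2: groups.}
The window endpoints cut $\bbR$ into $O(k)$ intervals.
Make these the leaves of a balanced binary tree, in which a node $v$ spans the union $X_v$ of its leaves.
As in a segment tree~\cite{CG}, write each window as a disjoint union of $O(T)$ spans.
Let $S_v$ be the set of indices whose window uses $X_v$.
Then $\sum_v|S_v|=O(kT)$.
For $x$ in a leaf, the set $\{j:x\in I_j\}$ is the disjoint union of the $S_v$ over the $O(T)$ ancestors $v$ of that leaf, the leaf included.

Disregard the nodes with $S_v=\emptyset$, and put $j(v)=\max S_v$.
For a given leaf, let $*$ be the largest $j(v)$ among its ancestors.
On this leaf, the definitions of $I_{j(v)}$ and $I_*$ give
\begin{equation}\label{eq:up}
q_j-q_{j(v)}\le T,\qquad q_{j(v)}-q_*\le T
\end{equation}
for every ancestor $v$ and every $j\in S_v$.
Say that such a $j$ is {\em retained} at $x$ if also
\begin{equation}\label{eq:low}
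q_j(x)-q_{j(v)}(x)\ge-T,\qquad q_{j(v)}(x)-q_*(x)\ge-2T.
\end{equation}
The index $*$ is always retained.
An index $j$ that is not retained satisfies $q_j(x)<q_i(x)-T$ for some $i$.
This is immediate if $x\notin I_j$ or if the first inequality of~\eqref{eq:low} fails.
If the second one fails, then~\eqref{eq:up} shows that $i=*$ works.
Therefore
\begin{equation}\label{eq:ret}
(1-\delta/4)M(x)\le\sum_{j\text{ retained}}e^{q_j(x)}\le M(x).
\end{equation}

Cut each span $X_v$ where the first inequality of~\eqref{eq:low} is an equality for some $j\in S_v$.
Cut each leaf where the second is an equality for some ancestor $v$.
Each equation has at most two roots, so we get $O(kT)$ {\em cells}.
On a cell $C$ the retained set is constant, and $g_j=q_j-q_*$ satisfies $|g_j|\le3T$ for all retained $j$.
If $C$ is unbounded, this forces $j=*$.
We then output $C$ with $q_C=q_*$ and $P_C=1$.

{\em Step 3: polynomials.}
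Let $\ell=\lceil176T\rceil$.
Sweep the cells from left to right, maintaining for each node $v$ whose span contains the current cell the polynomial
$$
Q_v=\sum_j e_\ell(q_j-q_{j(v)}).
$$
Here the sum is over the $j\in S_v$ that satisfy the first inequality of~\eqref{eq:low} on the current cell.
Each pair $(v,j)$ enters or leaves its sum $O(1)$ times, at a cost of $O(T^2)$ each time.
For a bounded cell $C$, form
$$
Q_C=\sum_v e_\ell(q_{j(v)}-q_*)\,Q_v,
$$
summing over the ancestors that satisfy the second inequality of~\eqref{eq:low} on $C$.
This costs $O(T^3)$ per cell, so the sweep costs $O(kT^4)$.

Every argument of $e_\ell$ in $Q_C$ is at most $2T$ in modulus on $C$, hence at most $22T$ on $D(C)$.
By Lemma~\ref{lem:disc}(iii), each truncated exponential has relative error at most $e^{-154T}$ there.
Consequently, on $D(C)$,
\begin{equation}\label{eq:Q}
Q_C(z)=\sum_{j\text{ retained}}e^{g_j(z)}(1+\eta_j(z)),\qquad|\eta_j(z)|\le e^{-T}\le\delta/4,
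\end{equation}
where $\eta_j$ is real on the real axis.

{\em Step 4: normalization.}
Split $C$ into $\lceil1080T\rceil$ equal intervals $J$.
Lemma~\ref{lem:disc}(ii) bounds the derivative of $g_j$ by $54T/|C|$ on $D(C)$.
Thus $|g_j(z)-g_j(x_J)|\le1/20$ on $D(J)$.
Set
$$
P_J=Q_C/Q_C(x_J),\qquad q_J=q_*+\log Q_C(x_J).
$$
By~\eqref{eq:Q}, $P_J(z)$ is a convex combination of the numbers
$e^{g_j(z)-g_j(x_J)}\frac{1+\eta_j(z)}{1+\eta_j(x_J)}$.
For $z\in D(J)$, each of these is within $e^{1/20}\frac{1.01}{0.99}-1<\frac18$ of $1$.
On $J$, equations~\eqref{eq:ret} and~\eqref{eq:Q} place $e^{q_J}P_J/M$ in $[(1-\delta/4)^2,1+\delta/4]$, which proves~\eqref{eq:env}.
There are $O(kT^2)$ intervals $J$, each costing $O(T)$ further operations.
\end{proof}

From now on $\log(1/\delta)=O(\lambda)$ and $d=\lceil\log_2(2/\delta)\rceil$.
Apply Lemma~\ref{lem:env} to $m$ and define, interval by interval,
$$
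\tilde m=e^{q_J}P_J,\qquad\Lambda=q_J+[\log P_J]_d .
$$
Since $|\log P_J|\le1/7$ on $D(J)$, Lemma~\ref{lem:disc}(i) gives
\begin{equation}\label{eq:unif}
|\log\tilde m-\log m|\le\delta,\qquad|\Lambda-\log m|\le2\delta
\end{equation}
on the whole line.
Both functions cost $O(n\lambda^4)$ operations.
Define $\Lambda'$ from $m'$ in the same way.

\begin{lemma}\label{lem:int}
Let $\tilde f$ be a given piecewise polynomial with $O(n\lambda^2)$ pieces of degree $O(\lambda)$, and suppose that $|\tilde f-f|\le\tau$.
Then $\int\tilde m\tilde f\dnu$ can be computed in $O(n\lambda^4)$ operations, and
$$
\left|\int\tilde m\tilde f\dnu-\int mf\dnu\right|\le2\delta\int m|f|\dnu+2\tau .
$$
\end{lemma}

\begin{proof}
Overlay the two partitions, then multiply and integrate on each interval in $O(\lambda^2)$ operations.
For the error, write $\tilde m\tilde f-mf=(\tilde m-m)f+\tilde m(\tilde f-f)$, and use $|\tilde m-m|\le2\delta m$.
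\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\delta=\eps/100$ and $K=\int\tilde m(\Lambda-\Lambda')\dnu$.
Since $m\log(m'/m)\le m'/e$, we have $\int m|\log(m/m')|\dnu\le\KL+2/e$.
Lemma~\ref{lem:int} with $\tau=4\delta$ gives $|K-\KL|\le10\delta(1+\KL)$.
Hence
$$
L=\frac{1+K}{1+10\delta}-1,\qquad U=\frac{1+K}{1-10\delta}-1
$$
enclose $\KL$, and $U-L\le\frac{20\delta}{1-10\delta}(1+\KL)\le\eps(1+\KL)$.
\end{proof}

\subsection{Tighter multiplicative bounds\label{sec:mult}}

When $m$ is close to $m'$, the positive and negative parts of $m\log(m/m')$ almost cancel.
We therefore isolate the cancellation in a factor that is kept exact.
Taylor's formula for $u\log u$ reads
\begin{equation}\label{eq:W}
u\log\frac uv-u+v=(u-v)^2\,W(u,v),\qquad W(u,v)=\int_0^1\frac{1-s}{su+(1-s)v}\ds .
\end{equation}
Both mixtures have mass one, so
$$
\KL=\int(m-m')^2\,W(m,m')\dnu .
$$
The weight $W$ is positive, decreasing in each argument, and homogeneous of degree $-1$.
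Thus changing its arguments by factors in $[e^{-\delta},e^\delta]$ changes its value by a factor in the same range.

\begin{lemma}\label{lem:weight}
In $O(n\lambda^5)$ operations, one can compute a positive function $\omega$ such that $|\log\omega-\log W(m,m')|\le5\delta$.
It has $O(n\lambda^3)$ pieces.
Each piece is $e^{-g}$ times a polynomial of degree $O(\lambda)$, where $g$ is an exponent of $m$ or $m'$ plus a constant, and $(m+m')e^{-g}$ is bounded on the piece.
\end{lemma}

\begin{proof}
Overlay the partitions that Lemma~\ref{lem:env} gives for $m$ and $m'$.
On each interval we have approximations $u=e^qP$ and $v=e^{q'}P'$, and $|\log W(u,v)-\log W(m,m')|\le\delta$.
Put $r=q-q'$ and $R=\log(8/\delta^2)$.
If $r$ is not constant, cut the interval at the roots of $r=\pm R$.
Each resulting interval $J$ falls in one of three cases.
In the first two we use that, by Lemma~\ref{lem:disc}(i), $[1/P]_d$ and $[1/P']_d$ have relative error at most $\frac98\cdot\frac87\,2^{-d}\le\delta$ on $J$.

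{\em Case $r\le-R$.}
Here $t=u/v\le\delta^2/4$, and $vW(u,v)=(1-t+t\log t)/(1-t)^2$.
This is at least $1-2\sqrt t\ge1-\delta$, and at most $1$ by the integral in~\eqref{eq:W}.
Take $\omega=e^{-q'}[1/P']_d$.

{\em Case $r\ge R$.}
Here $t=v/u\le\delta^2/4$ and $\log(u/v)-1\ge1$.
From $uW(u,v)=(\log(u/v)-1+t)/(1-t)^2$ we get
$$
1\le\frac{uW(u,v)}{\log(u/v)-1}\le\frac{1+t}{(1-t)^2}\le1+\delta .
$$
Take $\omega=e^{-q}[1/P]_d\,\big(r-1+[\log P-\log P']_d\big)$.
The last factor is within $\delta$ of $\log(u/v)-1$, so its relative error is at most $\delta$.

{\em Case $|r|\le R$.}
Write $W(u,v)=e^{-q'}F$ with $F=W(e^rP,P')$.
If $J$ is unbounded, then $r$ is constant and $P=P'=1$, so $F$ is constant and we take $\omega=e^{-q'}F$.
Otherwise split $J$ into $\lceil360R\rceil$ equal intervals.
Let $J_0$ be one of them, with midpoint $x_0$, and let $r_0=r(x_0)$.
Lemma~\ref{lem:disc}(ii) gives $|r-r_0|\le1/20$ on $D(J_0)$.
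Both $e^{r-r_0}P$ and $P'$ are then within $1/4$ of $1$ on this disc.
By convexity, for $0\le s\le 1$,
$$
se^rP+(1-s)P'=(se^{r_0}+1-s)\,\zeta_s,\qquad|\zeta_s-1|\le1/4 .
$$
With $W_0=W(e^{r_0},1)$, the integral in~\eqref{eq:W} shows that $F$ is holomorphic near $D(J_0)$, that $|F|\le\frac43W_0$ on $D(J_0)$, and that $F\ge\frac45W_0$ on $J_0$.
So $[F]_d$ has relative error at most $\frac53\,2^{-d}\le\delta$ on $J_0$.
Take $\omega=e^{-q'}[F]_d$.

The polynomial $[F]_d$ costs $O(\lambda^2)$ operations.
Indeed, if $e^rP-P'$ vanishes at $x_0$ to an order greater than $d$, then $[F]_d=[1/(2P')]_d$.
Otherwise, write $F$ as a quotient by~\eqref{eq:W}, expand numerator and denominator to order $3d$, cancel the common power of $x-x_0$, and divide.

In each case we made at most three relative errors of size $\delta$ after replacing $(m,m')$ by $(u,v)$.
This gives the bound $5\delta$.
In each case $(u+v)e^{-g}$ is bounded.
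Finally, each of the $O(n\lambda^2)$ overlaid intervals was split into $O(\lambda)$ pieces of cost $O(\lambda^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $\delta=\eps/100$ and
$$
K=\int(m-m')^2\,\omega\dnu,\qquad L=e^{-5\delta}K,\qquad U=e^{5\delta}K .
$$
Since $(m-m')^2\ge0$, we have $L\le\KL\le U$, and $U=e^{10\delta}L\le(1+\eps)L$.
To evaluate $K$, expand the square.
On each piece we get $n^2$ signed integrals of a polynomial times $e^{g_1+g_2-g}$, where $g_1$ and $g_2$ are exponents of $m$ or $m'$.
They converge because $e^{g_2-g}$ is bounded on the piece.
Each costs $O(\lambda)$, for a total of $O(n^3\lambda^4+n\lambda^5)$ operations.
\end{proof}

Unless the divergence is extremely large or small, an adaptive use of part (a) is cheaper.
Suppose that $\KL>0$, and let $\Delta=\max(\KL,1/\KL)$.
Run (a) with the tolerances $(\eps/n)^{2^s}$, $s=0,1,\dots$, until $U-L\le\eps\min(1,L)$.
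This test succeeds once the tolerance is below $\eps/(4\Delta)$, since then $U-L\le\frac\eps2\min(1,\KL)$ and $L\ge\KL/2$.
The cost bounds grow geometrically.
So the guarantees of both (b) and (c) are reached in $O(n\log^4(n\Delta/\eps))$ operations, without knowing $\Delta$.

\subsection{Case studies\label{sec:cases}}

\subsubsection{The case of Gaussian components}

Here $\nu$ is the Lebesgue measure on $\bbR$, and
$q_i(x)=\log\frac{w_i}{\sqrt{2\pi}\sigma_i}-\frac{(x-\mu_i)^2}{2\sigma_i^2}$.
In Theorem~\ref{thm:main}, the function $\erfi$ is needed only for part (c), where $g_1+g_2-g$ may be convex on a bounded piece.

\subsubsection{The case of Gamma and exponential components}

For a fixed shape $\kappa>0$ and scales $\theta_i$, take $\mathrm{d}\nu=x^{\kappa-1}\dx$ on $(0,\infty)$, and
$q_i(x)=\log\frac{w_i}{\Gamma(\kappa)\theta_i^\kappa}-\frac{x}{\theta_i}$.
Exponential mixtures correspond to $\kappa=1$.
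The divergence does not depend on the carrier.
The Lebesgue entropy is the entropy relative to $\nu$ minus $(\kappa-1)\sum_iw_i(\psi(\kappa)+\log\theta_i)$, where $\psi$ is the digamma function.

\subsubsection{The case of Rayleigh components}

The map $x\mapsto x^2$ sends a Rayleigh law of parameter $\sigma_i$ to an exponential law of scale $2\sigma_i^2$.
It preserves the divergence, and adds $\log2+\frac12\sum_iw_i(\psi(1)+\log(2\sigma_i^2))$ to the entropy.
Thus none of the four families needs a numerical integrator.

\section{Bounding the entropy of a mixture within an additive gap\label{sec:ent}}

Applying Lemma~\ref{lem:int} to $f=\log m$ would give an error that depends on the scales of the components.
Instead, we use the classical decomposition through the hidden label (see~\cite{KT,Lee}).
Let $\pi_j=e^{q_j}/m$ be the posterior probabilities, and let $h=-\sum_j\pi_j\log\pi_j$, so that $0\le h\le\log k$.
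Since $h=\log m-\sum_j\pi_jq_j$,
\begin{equation}\label{eq:H}
H(m)=-\sum_{j=1}^k\int e^{q_j}q_j\dnu-\int mh\dnu .
\end{equation}
The first sum costs $O(k)$ operations.
In the second term we replace $h$ by a R\'enyi entropy, which is a combination of two log-sum-exp functions.

\begin{lemma}\label{lem:renyi}
For $\eta>0$, the function
$$
h_\eta=\frac1\eta\Big((1+\eta)\log m-\log\sum_je^{(1+\eta)q_j}\Big)
$$
satisfies $0\le h-h_\eta\le\eta k/2$.
\end{lemma}

\begin{proof}
Fix $x$, and let $Y$ take the value $-\log\pi_j$ with probability $\pi_j$.
Then $h=E[Y]$ and $\eta h_\eta=-\log E[e^{-\eta Y}]$.
Jensen's inequality gives $h_\eta\le h$.
Conversely, since $Y\ge0$, we have $\eta h_\eta\ge1-E[e^{-\eta Y}]\ge\eta h-\eta^2E[Y^2]/2$.
Finally $E[Y^2]=\sum_j\pi_j\log^2\pi_j\le4k/e^2\le k$.
\end{proof}

\begin{proof}[Proof of the entropy bound in Theorem~\ref{thm:main}]
Only one mixture is involved, so we may read $n=k$ in the cost estimates.
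Take $\eta=\eps/(20k)$ and $\delta=\eps\eta/240$.
Lemma~\ref{lem:env} also applies to the quadratics $(1+\eta)q_j$.
As in~\eqref{eq:unif}, it yields a piecewise polynomial $\Lambda_\eta$ within $2\delta$ of their log-sum-exp.
Then $\tilde h=((1+\eta)\Lambda-\Lambda_\eta)/\eta$ satisfies
$$
|\tilde h-h|\le\frac{\eta k}2+\frac{6\delta}\eta=\frac\eps{20}.
$$
By Lemma~\ref{lem:int}, replacing $\int mh\dnu$ by $\int\tilde m\tilde h\dnu$ in~\eqref{eq:H} makes an error of at most $2\delta\log k+\eps/10\le\eps/8$.
Subtracting and adding $\eps/8$ gives the bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $E'=\max_jq_j'$.
Then
$$
\KL=-H(m)-\int mE'\dnu-\int m\,(\log m'-E')\dnu .
$$
We have just computed the first term within $\eps/8$.
The second is the envelope integral of~\cite{NS}.
Since $E'$ has at most $2k'-1$ arcs, it is evaluated exactly in $O(kk'+k'\log k')$ operations.
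For the third, we have $0\le\log m'-E'\le\log k'$.
Lemma~\ref{lem:int} with $\tilde f=\Lambda'-E'$ and $\delta=\eps/(100n)$ evaluates it within $2\delta\log k'+4\delta\le\eps/8$.
Subtracting and adding $\eps/4$ to the total gives $L$ and $U$.
\end{proof}

\section{Examples\label{sec:ex}}

We examine two pairs of Gaussian mixtures analytically.
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\paragraph{A small divergence located far from all components.}
Let $m'=\varphi$ and $m(x)=(1-w)\varphi(x)+w\varphi(x-\mu)$, with $\mu\ge1$ and $w=e^{-\mu^2}$.
Then $m/m'=1-w+e^{\mu(x-3\mu/2)}$, which exceeds $3/2$ for $x\ge3\mu/2$.
On this half-line the nonnegative integrand $(m-m')^2W(m,m')$ is at least $\varphi/10$.
Hence, as $\mu\to\infty$,
$$
\KL\ge\tfrac1{10}\Phi(-3\mu/2)=e^{-9\mu^2/8-O(\log\mu)}.
$$
On the other hand $W(m,m')\le1/m'$, so the integrand is at most $w^2\varphi(x)+e^{-\mu^2}\varphi(x-2\mu)$.
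For fixed $c$, the region $x\le\mu+c$ therefore contributes at most $e^{-3\mu^2/2+O(\mu)}$.
Integrating within $c$ standard deviations of the means thus misses almost all of the divergence.
This is why part (c) needs~\eqref{eq:env} on the whole line.

\paragraph{A large divergence that involves all pairs of components.}
Let $t>1$, and let $y=(\mu_1,\dots,\mu_k,a_1,\dots,a_{k'-1})$ range over the open box $B_0$ defined by $0<\mu_i<1$ and $r-k'<a_r<r-k'+1$.
Thus $a_1<\dots<a_{k'-1}<0$, and the numbers $c_j=j^2/2-\sum_{r<j}a_r$ increase with $j$.
Consider
\begin{equation}\label{eq:hard}
m(x)=\frac1k\sum_{i=1}^k\varphi(x-\mu_i),\qquad
m'(x)=\sum_{j=1}^{k'}\frac{e^{tc_j}}{Z}\sqrt t\,\varphi\big(\sqrt t(x-j)\big),\qquad Z=\sum_{j=1}^{k'}e^{tc_j}.
\end{equation}
The exponents of $m'$ are
$$
q_j'(x)=t\Big(x-\frac{x^2}2+\sum_{r<j}(x-a_r)\Big)-\log Z+\frac12\log\frac t{2\pi}.
$$
The maximum over $j$ of the inner sum is $\sum_r(x-a_r)_+$.
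Both $\log Z-tc_{k'}$ and $\log m'-\max_jq_j'$ lie in $[0,\log k']$, and $H(m)$ does not depend on $t$.
Therefore
\begin{equation}\label{eq:G}
\lim_{t\to\infty}\frac{\KL}t=G(y):=c_{k'}+\frac1k\sum_{i=1}^k\int\varphi(x-\mu_i)\Big(\frac{x^2}2-x-\sum_r(x-a_r)_+\Big)\dx .
\end{equation}
The function $G$ is real-analytic and has a closed form in $\exp$ and $\erf$.
We have $\partial G/\partial a_r=-1+\frac1k\sum_i\Phi(\mu_i-a_r)$, and so
\begin{equation}\label{eq:mixed}
\frac{\partial^2G}{\partial\mu_i\,\partial a_r}=\frac1k\,\varphi(\mu_i-a_r).
\end{equation}
Appendix~\ref{app:lower} shows that an algorithm has to pay for these $k(k'-1)$ distinct Gaussian values.

\section{Concluding remarks and open questions\label{sec:concl}}

The gap $\log k+\log k'$ of the envelope bounds can be reduced to any $\eps$, at a cost that is optimal up to polylogarithmic factors for Gaussian mixtures.
The entropy is strictly easier than the divergence: an additive gap costs near-linear time for the former and order $kk'$ for the latter.

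Other distances follow.
The Jeffreys and Jensen-Shannon divergences are positive combinations of two KL divergences between mixtures with at most $n$ components each.
Hence they admit $(1+\eps)$-bounds in $O(n^3\lambda^5)$ operations.
The two terms of the Jensen-Shannon divergence are at most $\log2$, so part (a) gives it an additive gap $\eps$ in $O(n\lambda^4)$ operations.
The R\'enyi divergence $\frac1{\alpha-1}\log\int m^\alpha(m')^{1-\alpha}\dnu$ of a fixed order $\alpha\in(0,1)$ also gets an additive gap $\eps$ in $O_\alpha(n\lambda^4)$ operations.
Indeed, by Lemmas~\ref{lem:disc} and~\ref{lem:env}, the function $e^{\alpha q+(1-\alpha)q'}[P^\alpha(P')^{1-\alpha}]_d$ has relative error $O(\delta)$ with respect to its positive integrand on each overlaid interval.

Our results count exact real operations.
The formulas involve cancellations, so a floating-point implementation needs a working precision adapted to the input.
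We have not implemented the algorithms, and the constants are generous.
Theorem~\ref{thm:lower} concerns costs that hold uniformly over the parameters, and it is not a bound on bit complexity.
We do not know whether the cubic cost in part (c) is necessary.

\appendix

\section{A bounded gap requires quadratically many operations\label{app:lower}}

We prove Theorem~\ref{thm:lower} using the mixtures~\eqref{eq:hard}.
A short computation forces an algebraic relation among the second derivatives of its output.
We show that this relation survives as $t\to\infty$, which contradicts~\eqref{eq:mixed}.

Call a set or function {\em definable} if it is first-order definable, with real parameters, in $(\bbR,+,\times,<,\exp,\erf,\erfi)$.
Partial derivatives of definable functions are definable, and so are the sets on which they have a given limit.
The three added functions are Pfaffian on all of $\bbR$, so this structure is o-minimal by Wilkie's theorem~\cite{Wilkie}.
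We use three consequences of the monotonicity and cell decomposition theorems~\cite[Chapter~3]{vdD}.
Boxes are open and nonempty.
\begin{enumerate}
\item[(F1)] A definable function on $(t_0,\infty)$ has a limit in $[-\infty,\infty]$ at infinity.
\item[(F2)] If finitely many definable sets cover a box $B$, one of them contains a sub-box of $B$.
\item[(F3)] If finitely many definable sets cover $B\times(1,\infty)$, one of them contains $B_1\times(t_0,\infty)$ for some sub-box $B_1$ and some $t_0\ge1$.
\end{enumerate}
For (F3), take the top cell above an open cell of $B$.
Its lower boundary is a continuous function, hence bounded on a small box.

\begin{lemma}\label{lem:der}
Let $g(y,t)$ be definable and real-analytic on $B\times(t_0,\infty)$, and suppose that $g(y,t)\to0$ as $t\to\infty$ for every $y\in B$.
Let $\partial$ be the derivative in one coordinate of $y$.
Then $\partial g(y,t)\to0$ for every $y$ in some sub-box of $B$.
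\end{lemma}

\begin{proof}
Otherwise, by (F1) and (F2), $\partial g(y,t)$ has a nonzero limit, possibly infinite, for every $y$ in a sub-box $B_1$.
Then $B_1$ is the countable union of the relatively closed sets
$$
\{y\in B_1:\ \sigma\,\partial g(y,t)\ge1/s\text{ for all }t\ge s\},\qquad\sigma=\pm1,\quad s>t_0\text{ an integer}.
$$
By Baire's theorem one of them contains a box.
Integrate along a segment of length $b>0$ in this box, in the direction of $\partial$.
The values of $g$ at its endpoints differ by at least $b/s$ for all $t\ge s$.
This is impossible, since both tend to zero.
\end{proof}

\begin{lemma}\label{lem:ind}
On any box, the $k(k'-1)$ functions $\varphi(\mu_i-a_r)$ are algebraically independent over $\bbR$.
\end{lemma}

\begin{proof}
The monomial with exponents $(s_{ir})$ is a nonzero multiple of $e^{Q(y)}$, where $Q=-\frac12\sum_{i,r}s_{ir}(\mu_i-a_r)^2$.
The coefficient of $\mu_ia_r$ in $Q$ is $s_{ir}$, so distinct monomials give distinct quadratic forms.
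A linear relation among finitely many monomials on a box holds everywhere, by analyticity.
Choose a point $y_0$ where their forms take distinct values, and restrict to $y=\sqrt s\,y_0$.
The functions $s\mapsto e^{sQ(y_0)}$ are linearly independent on $(0,\infty)$, so the relation is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm always stops within $N$ operations.
It may use arbitrary real constants.
Give it the weights, means and variances of~\eqref{eq:hard}, and call the output $Y(y,t)$.
By~\eqref{eq:G} and the assumption on $\rho$, we have $Y(y,t)/t\to G(y)$ for every $y\in B_0$.

There are finitely many sequences of outcomes of the comparisons, and each occurs on a definable set of $(y,t)$.
By (F3), the algorithm follows a single sequence of operations on some $\Omega=B_1\times(t_0,\infty)$.
No divisor vanishes on $\Omega$, and every argument of a logarithm is positive there.
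By induction, all computed values are definable and real-analytic on $\Omega$.
Put
$$
Y_{ir}=\frac1t\,\frac{\partial^2Y}{\partial\mu_i\,\partial a_r}.
$$
For each pair $(i,r)$ in turn, apply Lemma~\ref{lem:der} to $Y/t-G$ and then to its derivative in $a_r$, shrinking the box each time.
By~\eqref{eq:mixed}, we obtain a box $B_2\subseteq B_1$ on which
\begin{equation}\label{eq:lim}
\lim_{t\to\infty}Y_{ir}(y,t)=\frac1k\,\varphi(\mu_i-a_r)\qquad\text{for all }i,r.
\end{equation}

The real-analytic functions on the connected set $\Omega$ form an integral domain.
Within its field of fractions, let $\mathbb F$ be generated over $\bbR$ by
\begin{itemize}
\item the $n$ coordinates of $(y,t)$ and the $k'$ functions $e^{tc_j}$;
\item the value of each call to $\exp$, $\log$, $\erf$ or $\erfi$;
\item the function $e^{-u^2}$ for each call $\erf(u)$, and $e^{u^2}$ for each call $\erfi(u)$.
\end{itemize}
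The field generated by the first item contains the inputs and is closed under partial derivatives.
By the chain rule, this closure persists when the generators of each call are adjoined in the order of the computation.
Hence $\mathbb F$ contains $Y$ and all the $Y_{ir}$.
Its transcendence degree over $\bbR$ is at most the number of generators, which is at most $n+k'+2N$.

If $k(k'-1)>n+k'+2N$, then a nonzero polynomial with constant real coefficients vanishes at $(Y_{ir})_{i,r}$ throughout $\Omega$.
Letting $t\to\infty$ and using~\eqref{eq:lim} contradicts Lemma~\ref{lem:ind}.
Therefore $2N\ge kk'-k-k'-n=kk'-2n$.
\end{proof}

\section{Closed-form formulas for truncated moments\label{app:int}}

It suffices to compute the moments $M_s=\int_u^vx^se^{g(x)}\dnu$ for $0\le s\le D$.
We write $f\big|_u^v=f(v)-f(u)$, with limits at infinite endpoints.

For the Lebesgue measure and $g(x)=ax^2+bx+c$, differentiating $x^se^g$ gives
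$$
x^se^{g(x)}\Big|_u^v=sM_{s-1}+bM_s+2aM_{s+1},
$$
where the first term on the right is absent for $s=0$.
If $a\ne0$, the recurrence starts from
$$
M_0=\frac{\sqrt\pi}{2\sqrt{|a|}}\,e^{c-b^2/(4a)}\,F\Big(\sqrt{|a|}\,\Big(x+\frac b{2a}\Big)\Big)\Big|_u^v,
$$
with $F=\erf$ for $a<0$ and $F=\erfi$ for $a>0$.
If $a=0$ and $b\ne0$, the recurrence itself gives $M_0,M_1,\dots$ in turn.

For $\mathrm{d}\nu=x^{\kappa-1}\dx$, all exponents are affine, say $g(x)=bx+c$.
If $b\ne0$, then
$$
x^{\kappa+s}e^{g(x)}\Big|_u^v=(\kappa+s)M_s+bM_{s+1},\qquad
M_0=e^c\,|b|^{-\kappa}\,\gamma_{\mathrm{sgn}(b)}(|b|x)\Big|_u^v .
$$
Here $\gamma_\pm(x)=\int_0^xs^{\kappa-1}e^{\pm s}\ds$ are the incomplete Gamma integrals allowed for this family.
They are elementary when $\kappa=1$.

In both settings, a constant $g$ leaves only powers of $x$ to integrate.
In every case the moments cost $O(D)$ operations.

\begin{thebibliography}{99}
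\small

\bibitem{CG} M. de Berg, O. Cheong, M. van Kreveld and M. Overmars. {\em Computational Geometry: Algorithms and Applications}. Springer, 3rd edition, 2008.

\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. {\em Algebraic Complexity Theory}. Springer, 1997.

\bibitem{CDSS} S.-O. Chan, I. Diakonikolas, R. A. Servedio and X. Sun. Efficient density estimation via piecewise polynomial approximation. arXiv:1305.3207, 2013.

\bibitem{DP} C. Dahlke and J. Pacheco. On convergence of polynomial approximations to the Gaussian mixture entropy. In {\em NeurIPS}, 2023.

\bibitem{vdD} L. van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DTK} J.-L. Durrieu, J.-P. Thiran and F. Kelly. Lower and upper bounds for approximation of the Kullback-Leibler divergence between Gaussian mixture models. In {\em ICASSP}, 2012.

\bibitem{FFYZ} W. Feng, Y. Fu, M. Yang and A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

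\bibitem{Fu} Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

\bibitem{GS} L. Greengard and J. Strain. The fast Gauss transform. {\em SIAM J. Sci. Stat. Comput.}, 12(1), 1991.

\bibitem{GV} D. Grigoriev and N. Vorobjov. Complexity lower bounds for computation trees with elementary transcendental function gates. In {\em FOCS}, 1994.

\bibitem{HO} J. R. Hershey and P. A. Olsen. Approximating the Kullback Leibler divergence between Gaussian mixture models. In {\em ICASSP}, 2007.

\bibitem{Huber} M. F. Huber, T. Bailey, H. Durrant-Whyte and U. D. Hanebeck. On entropy approximation for Gaussian mixture random vectors. In {\em IEEE MFI}, 2008.

\bibitem{JS} B. Joudeh and B. \v{S}kori\'c. Numerical evaluation of Gaussian mixture entropy. arXiv:2503.14047, 2025.

\bibitem{KT} A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. {\em Entropy}, 19(7):361, 2017.

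\bibitem{LGM} D. Lee, A. G. Gray and A. W. Moore. Dual-tree fast Gauss transforms. arXiv:1102.2878, 2011.

\bibitem{Lee} N. Lee. On the entropy of general mixture distributions. arXiv:2602.15303, 2026.

\bibitem{Mel} J. Melbourne, S. Talukdar, S. Bhaban, M. Madiman and M. V. Salapaka. The differential entropy of mixtures: New bounds and applications. {\em IEEE Trans. Inf. Theory}, 68(4), 2022.

\bibitem{MK} K. Moshksar and A. K. Khandani. Arbitrarily tight bounds on differential entropy of Gaussian mixtures. {\em IEEE Trans. Inf. Theory}, 62(6), 2016.

\bibitem{NS} F. Nielsen and K. Sun. Guaranteed bounds on the Kullback-Leibler divergence of univariate mixtures using piecewise log-sum-exp inequalities. arXiv:1606.05850, 2016.

\bibitem{NSj} F. Nielsen and K. Sun. Guaranteed bounds on information-theoretic measures of univariate mixtures using piecewise log-sum-exp inequalities. {\em Entropy}, 18(12):442, 2016.

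\bibitem{SXYY} B. Saha, Y. Xu, C. Ye and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

\bibitem{SA} M. Sharir and P. K. Agarwal. {\em Davenport-Schinzel Sequences and Their Geometric Applications}. Cambridge University Press, 1995.

\bibitem{Shim} J. W. Shim. Gauss-Hermite quadrature for Gaussian-mixture entropy with an action-space Hermite surrogate. arXiv:2608.21467, 2026.

\bibitem{Wilkie} A. J. Wilkie. A theorem of the complement and some new o-minimal structures. {\em Selecta Math. (N.S.)}, 5:397--421, 1999.

\end{thebibliography}

\end{document}
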